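# A Dimension Threshold for Submodular-Convex and Wasserstein Robust Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing one set of at most $k$ elements to maximize the worst-case value of a function that is monotone submodular in the set and convex and Lipschitz in an uncertain parameter. The main example is distributionally robust maximization over a 2-Wasserstein ball around $n$ samples in $\mathbb R^s$. Its continuous relaxation admits a $1-1/e$ guarantee for all $n$ and $s$. We show that the discrete problem is governed by $\rho=ns/k$. For fixed $0<\rho\le1$ and $s=\omega(\log k)$, no algorithm with polynomially many value and subgradient queries beats the ratio $1-e^{-(1-\rho)}$ by a constant. For $\rho<1$, we give a deterministic method that attains $(1-e^{-(1-\rho)/(1+\rho)})\mathrm{OPT}-\epsilon$, in time polynomial in $1/\epsilon$ and the problem parameters. The method applies to any compact convex uncertainty set in $\mathbb R^D$ with a projection oracle, with $\rho=D/k$. In the regime of the lower bound, the best ratio is therefore $1-1/e-\Theta(\rho)$, and it vanishes at $\rho=1$. For additive objectives, it is exactly $1-\rho$.

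## 1. Introduction.

Submodular objectives used in recommendation and sensor placement are usually estimated from data. A robust model protects against estimation error by maximizing the worst value over a set of plausible parameters. Lee, Ho-Nguyen, and Lee [10] studied this model for continuous decisions. They reformulated Wasserstein distributionally robust maximization as a submodular-convex maximin problem and obtained a $1-1/e$ guarantee for it.

The underlying applications ask for a set rather than a fractional point. For this, [10, Section 7.2] suggests rounding a solution of the multilinear relaxation. A rounding guarantee is proved in [10, Section 6.1.1] only for finitely many objectives, whose number must be much smaller than the budget $k$. A Wasserstein ball contains a continuum of objectives, and a fine net of a $D$-dimensional uncertainty set has exponentially many points in $D$. Thus, guarantees that count objectives require an exponentially large budget.

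**Our contributions.** We determine, up to a factor of at most 2 in the ratio, how far the guarantee of [10] extends to a single feasible set. The relevant quantity is the dimension of the uncertainty.

- We prove an unconditional query lower bound for the Wasserstein problem with $n$ samples in $\mathbb R^s$. For fixed $\rho=ns/k\le1$ and $s=\omega(\log k)$, polynomially many value and subgradient queries cannot beat $1-e^{-(1-\rho)}$ by a constant (Theorem 1). This holds for every such split of the dimension between $n$ and $s$. In particular, no constant ratio is possible at $ns=k$.

- We develop a deterministic *chain method* for Lipschitz submodular-convex problems over a compact convex set in $\mathbb R^D$, where $D<k$. It returns a feasible set of value at least $(1-e^{-(k-D)/(k+D)})\mathrm{OPT}-\epsilon$ (Theorem 2). It uses projections and first-order queries, and it has polynomial dependence on the range, the Lipschitz constant, the radius, and $1/\epsilon$.

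- For additive objectives, we show that the best ratio in the regime above is exactly $1-\rho$ (Section 6.2). We also give an integrality gap for the multilinear relaxation, which rules out lossless rounding regardless of running time (Section 6.3).

For general submodular objectives, the exponents in our two bounds differ by the factor $1+\rho$. We do not close this gap.

## 2. Related work.

Without uncertainty, the greedy algorithm attains $1-1/e$ [13], which is optimal with polynomially many queries [12]. Krause et al. [7] showed that the minimum of many monotone submodular functions is inapproximable unless $P=NP$. Later work therefore violates the constraint or returns a distribution over sets [2, 6, 19]. The distributionally robust framework of Staib, Wilder, and Jegelka [17] also returns a distribution.

A single feasible set can be found when the number $m$ of objectives is small. Chekuri, Vondrák, and Zenklusen [5] obtained $1-1/e-\epsilon$ for constant $m$. Udwani [18] obtained $1-1/e-o(1)$ for $m=o(k/\log^3k)$. Spaeh and Miyauchi [16] obtained $1-1/e-\epsilon$ for $k=\Omega(\epsilon^{-3}m\log m)$. These analyses use a union bound over the objectives. Their setting is the special case of ours in which the uncertainty set is a simplex and the objective is linear in the parameter. Our algorithm covers this case, while our lower bound does not.

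The closest work for a continuous parameter is by Adibi, Mokhtari, and Hassani [1]. They approximate the min-max problem, in which the output is the parameter. For the max-min problem, they return a union of several feasible sets. They also prove that approximate saddle points are NP-hard to find for every positive ratio. Theorem 2 finds such a point with a feasible set when $D<k$.

We use several known ideas. The lower bound combines a variant of the hidden-set function of [12] with a hidden affine piece, as is common in convex oracle complexity [14]. The algorithm uses the chain distributions behind the Lovász extension [11], whose use in maximization also appears in [4]. It further uses quadratic smoothing [15], as in [10], together with away steps and Carathéodory reduction from conditional gradient methods [3, 8].

## 3. Problem setting.

Let $V$ be a ground set of size $N$. We consider
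$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}F(S),\qquad F(S)=\inf_{p\in\mathcal P}f(S,p).\tag{R-SFM}$$
All norms are Euclidean. We write $a^+=\max\{a,0\}$, and $S+e$ and $S-e$ for adding and removing an element.

### 3.1. Motivation: Wasserstein ambiguity.

Let $\tilde f:2^V\times\mathbb R^s\to\mathbb R_+$ be monotone submodular in its first argument, and convex and $L$-Lipschitz in its second. Let $Q=\sum_{i\in[n]}q_i\delta_{\xi^i}$ be a distribution with all $q_i>0$. The distributionally robust objective $F(S)$ is the infimum of $\mathbb E_{\xi\sim P}\tilde f(S,\xi)$ over distributions $P$ within 2-Wasserstein distance $\theta$ of $Q$. By [10, Proposition 1],
$$F(S)=\min\Big\{\sum_{i\in[n]}q_i\tilde f(S,\zeta^i):\ \sum_{i\in[n]}q_i\|\zeta^i-\xi^i\|^2\le\theta^2\Big\}.\tag{1}$$
Indeed, by Jensen's inequality, the mass transported from $\xi^i$ may be replaced by its mean. A *query* to $\tilde f$ specifies any pair $(S,\zeta)$. It returns $\tilde f(S,\zeta)$ and the least-norm subgradient in $\zeta$.

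### 3.2. Structural assumptions.

**Assumption 1.** The set $\mathcal P\subseteq\mathbb R^D$ is nonempty, compact, and convex. Moreover, for known $R,M,G>0$:

- $\|p\|\le R$ on $\mathcal P$, and we can compute projections onto $\mathcal P$.
- $f(\cdot,p)$ is nonnegative, monotone, and submodular, and $f(S,p)\le M$ whenever $|S|\le k$.
- $f(S,\cdot)$ is convex. An oracle returns its value and a subgradient of norm at most $G$ at any $p\in\mathcal P$.

Substituting $p^i=\sqrt{q_i}(\zeta^i-\xi^i)$ turns the feasible region of (1) into a ball. Assumption 1 then holds with
$$D=ns,\qquad R=\theta,\qquad G=L,\qquad M=\sum_iq_i\tilde f(V,\xi^i)+L\theta.\tag{2}$$
One call to $f$ costs $n$ queries to $\tilde f$. We measure running time by oracle calls, projections, and real arithmetic operations.

## 4. Query lower bound.

Throughout this section, we fix $0<\delta\le1/20$ and positive integers $n,s,k$ such that
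$$\rho:=ns/k\le1,\qquad s\ge\delta^{-8},\qquad n\le e^{\delta^7s}.\tag{3}$$

Each sample will have its own block of about $s$ elements. An algorithm must buy almost the whole block to protect that sample, whereas a small hidden part of the block suffices. An unprotected sample can be ruined cheaply, which frees transport budget for attacking the others. Hence, an algorithm must spend about $ns$ elements on protection.

### 4.1. The hard instances.

Let $d=s-3$, so that $d\ge(1-\delta)s$. Define
$$T=\frac{\sqrt d}{\delta},\qquad r=\sqrt{d/\delta},\qquad\theta=(1-\delta)T,\qquad\beta=\frac{\delta^2}{2T},\qquad Z=\frac{n^2}{\beta\delta}.$$
Note that $r^2=\delta T^2$. We write a parameter as $\zeta=(z,t,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^d$.

Let $v_1,\dots,v_n$ be equally spaced unit vectors in $\mathbb R^2$. The samples are $\xi^i=(Zv_i,0,0)$, with weights $q_i=1/n$. Put $\lambda_i(z)=\beta(v_i^\top z-Z)$. For $n\ge2$, we have $1-\cos(2\pi/n)\ge8/n^2$. Therefore,
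$$\lambda_i(Zv_i)=0,\qquad\lambda_i(Zv_{i'})\le-1/\delta\ \text{ for }i'\ne i,\qquad|\lambda_i(z)|\le\beta\|z-Zv_i\|.\tag{4}$$

The ground set is the disjoint union of $V_1=[n]\times[d]$, a set $V_2$ of size $\lceil8k/\delta^2\rceil$, and an element $o$. We draw two independent hidden sets:

- $J\subseteq[d]$ contains each index independently with probability $\delta$.
- $Y$ is a uniformly random subset of $V_2$ of size $\lfloor(1-2\delta)k\rfloor-1$. This size is at least $(1-3\delta)k$.

Let $\bar w=d^{-1}\sum_{j\in[d]}w_j$ and $\hat w=(\delta d)^{-1}\sum_{j\in J}w_j$. Define
$$b_0(w)=\delta^2(\|w\|/r-1)^+,\qquad b(w)=\max\{b_0(w),\ \bar w-\hat w-\delta^2\}.$$

Next, let $\omega=1-1/k$ and $m_0=\lfloor\delta k\rfloor$. Set $\psi(m)=\omega^m$ for $m\le m_0$, and $\psi(m)=\omega^{m_0}(1-(m-m_0)/k)$ for $m_0<m\le k$. For $X\subseteq V_2$, define
$$h_0(X)=\min\{1-\omega^{|X|},\,1-4\delta\},\qquad h(X)=\min\{1-\omega^{|X\setminus Y|}\psi(|X\cap Y|),\,1-4\delta\}.$$

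The hard objective is
$$\tilde f(S,\zeta)=\frac1{\delta d}\sum_{(i,j)\in S\cap V_1}\big(w_j+\lambda_i(z)\big)^++\Big(1-\frac tT-\bar w\Big)^+h(S\cap V_2)+\mathbf 1[o\in S]\,b(w).\tag{5}$$
The *reference objective* $\tilde f_0$ is obtained by replacing $h,b$ with $h_0,b_0$. It does not depend on $J$ or $Y$.

**Lemma 1.** Both $\tilde f$ and $\tilde f_0$ satisfy the conditions of Section 3.1. For fixed $\delta$, the quantities $N$, $L\theta$, and $M$ in (2) are $O(k)$.

*Proof.* Each term of (5) is nonnegative and convex in $\zeta$. The first and third terms are additive in $S$.

Consider $h$ before truncation. The marginal value of an element outside $Y$ is $\omega^{|X\setminus Y|}\psi(|X\cap Y|)/k$. The marginal value of an element of $Y$ is $\omega^{|X\setminus Y|+\min\{|X\cap Y|,m_0\}}/k$. Both are nonnegative and nonincreasing in $X$. Truncation preserves monotonicity and submodularity. The function $h_0$ is nondecreasing and concave in $|X|$, so it is monotone submodular as well.

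The three terms have Lipschitz constants at most $2n/\delta$, $2$, and $1+1/\delta$, respectively. Finally, $\theta\le\sqrt s/\delta$, $\tilde f(V,\xi^i)\le1$, and $n\sqrt s\le k$. ∎

### 4.2. Values of the instances.

We first show that the hidden sets give a good solution.

**Lemma 2.** If $|J|\le2\delta d$, then $\mathrm{OPT}\ge\delta(h(Y)-2\delta)=\delta(1-6\delta)$ for the objective $\tilde f$.

*Proof.* Let $O=([n]\times J)\cup Y\cup\{o\}$. Then $|O|\le2\delta nd+(1-2\delta)k\le k$. Since $\psi(|Y|)\le1-(|Y|-m_0)/k\le4\delta$, we have $h(Y)=1-4\delta$.

Fix $i\in[n]$ and any $\zeta$. The elements of block $i$ show that the first term of $\tilde f(O,\zeta)$ is at least $\hat w-2|\lambda_i(z)|$. The third term is at least $\bar w-\hat w-\delta^2$. Both terms are nonnegative, so their sum is at least $\bar w^+-\delta^2-2|\lambda_i(z)|$. As $h(Y)\le1$ and $\bar w^++(1-t/T-\bar w)^+\ge1-t/T$, it follows that
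$$\tilde f(O,\zeta)\ge h(Y)(1-t/T)-\delta^2-2|\lambda_i(z)|.$$

Apply this inequality to each point $\zeta^i=(z^i,t^i,w^i)$ of a feasible solution of (1). By the Cauchy-Schwarz inequality, the averages of $t^i$ and of $\|z^i-Zv_i\|$ are at most $\theta$. By (4), we obtain $F(O)\ge\delta h(Y)-\delta^2-2\beta\theta\ge\delta(h(Y)-2\delta)$. ∎

In contrast, every feasible set can be attacked under the reference objective.

**Lemma 3.** For every $S$ with $|S|\le k$, there are points $\zeta^1,\dots,\zeta^n$ that depend only on $S$, are feasible in (1), and satisfy
$$\frac1n\sum_{i\in[n]}\tilde f_0(S,\zeta^i)\le\delta\big(1-e^{-(1-\rho)}+6\delta\big).$$

*Proof.* Let $S_i=\{j:(i,j)\in S\}$. We call sample $i$ *protected* if $|S_i|>(1-\delta)d$.

For an unprotected sample, take $\zeta^i=(Zv_i,0,w^i)$, where $w^i$ is zero on $S_i$ and equals $d/(d-|S_i|)$ elsewhere. Its entries are at most $1/\delta$, its mean is $1$, and $\|w^i\|^2\le d/\delta=r^2$. By (4), all three terms of $\tilde f_0(S,\zeta^i)$ vanish. The squared transport distance is at most $\delta T^2$.

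For a protected sample, take $\zeta^i=(Zv_i,t,0)$, where $t\in[0,T]$ is chosen below. Then $\tilde f_0(S,\zeta^i)=(1-t/T)h_0(S\cap V_2)$.

Suppose that at most $(1-3\delta)n$ samples are protected. Choose $t=T$. The average squared distance is at most $(1-2\delta)T^2\le\theta^2$, and the objective is zero.

Otherwise, choose $t=\theta$. Every squared distance is at most $\theta^2$, and the objective is at most $\delta h_0(S\cap V_2)$. In this case, $|S\cap V_1|\ge(1-3\delta)(1-\delta)nd\ge(1-5\delta)ns$. Hence,
$$|S\cap V_2|\le(1-\rho+5\delta)k.\tag{6}$$
Since $0\le e^{-1/k}-\omega\le1/(2k^2)$, we have $\omega^m\ge e^{-m/k}-1/(2k)$ for $m\le k$. Together with (6) and $1/(2k)\le\delta$, this gives $h_0(S\cap V_2)\le1-e^{-(1-\rho)}+6\delta$. ∎

### 4.3. Indistinguishability.

We call a pair $(S,\zeta)$ *revealing* unless $\tilde f(S,\cdot)$ and $\tilde f_0(S,\cdot)$ agree in a neighborhood of $\zeta$. A query that is not revealing receives the same answer from both objectives.

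**Lemma 4.** Any fixed pair $(S,\zeta)$ is revealing with probability at most $2e^{-2\delta^7d}$.

*Proof.* If $\bar w-\hat w<\delta^2\max\{1,\|w\|/r\}$, then $b=b_0$ near $w$. This always holds for $w=0$. For $w\ne0$, the variable $\hat w$ has mean $\bar w$. It is a sum of independent terms whose ranges have lengths $|w_j|/(\delta d)$. Hoeffding's inequality gives
$$\mathbb P\big[\bar w-\hat w\ge\delta^2\|w\|/r\big]\le\exp(-2\delta^6d^2/r^2)=e^{-2\delta^7d}.$$

Next, let $X=S\cap V_2$. If $|X|\ge k\ln(1/\delta)$, then $\omega^{|X|}\le\delta$. Since $\psi(m)\le\omega^m$, both $h(X)$ and $h_0(X)$ equal $1-4\delta$.

If $|X|<k\ln(1/\delta)$, the two values agree unless $|X\cap Y|\ge m$, where $m=m_0+1>\delta k$. This event has probability at most
$$\binom{|X|}{m}\Big(\frac{k}{|V_2|}\Big)^m\le\Big(\frac{e\,\delta\ln(1/\delta)}{8}\Big)^m\le e^{-\delta k}\le e^{-2\delta^7d}.$$
Adding the two probabilities proves the lemma. ∎

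We are now ready to state the lower bound.

**Theorem 1.** Suppose that (3) holds. Consider any randomized algorithm that makes at most $e^{\delta^7s}$ queries and returns a set $S$ with $|S|\le k$. There is an instance of the form (5), with $\mathrm{OPT}\ge\delta/2$, on which
$$F(S)\le\big(1-e^{-(1-\rho)}+15\delta\big)\mathrm{OPT}$$
with probability at least $1-\delta$.

*Proof.* Fix the random bits and run the algorithm on $\tilde f_0$. List its queries, followed by the $n$ pairs $(S,\zeta^i)$ that Lemma 3 assigns to its output. This list is independent of $(J,Y)$.

Let $E$ be the event that some listed pair is revealing or that $|J|>2\delta d$. Put $x=\delta^7s\ge1/\delta$. The list has at most $2e^x$ entries, and $d\ge0.95s$. By Lemma 4 and the Chernoff bound,
$$\mathbb P[E]\le4e^xe^{-1.9x}+e^{-\delta d/3}\le5e^{-0.9x}\le\delta.$$

Outside $E$, induction over the queries shows that the algorithm returns the same set on $\tilde f$. Moreover, $\tilde f$ and $\tilde f_0$ agree at the pairs $(S,\zeta^i)$. Lemmas 2 and 3 give
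$$\frac{F(S)}{\mathrm{OPT}}\le\frac{1-e^{-(1-\rho)}+6\delta}{1-6\delta}\le1-e^{-(1-\rho)}+15\delta.$$

By averaging, some fixed $(J,Y)$ has $\mathbb P[E]\le\delta$ over the random bits alone. This choice must satisfy $|J|\le2\delta d$, so $\mathrm{OPT}\ge\delta/2$ by Lemma 2. ∎

For $n=1$, the uncertainty set is a Euclidean ball in $\mathbb R^s$. Thus, Theorem 1 is also a lower bound for (R-SFM) with $D=s$.

## 5. Chain method.

In this section, we assume Assumption 1 and $D<k$. We write
$$K=k+D,\qquad\alpha=1-e^{-(k-D)/K}.$$

A direct greedy method faces the difficulty that marginal values are differences of convex functions of $p$. Their worst case is therefore not a convex problem. We instead maintain a mixture of nested sets, whose value is convex in $p$ and is dominated by the value of its largest set. Convexity will keep the number of sets at most $D+1$, and submodularity will make their sizes consecutive.

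A *cut* is a pair $(S_i,\ell_i)$, where $\ell_i$ is affine, has slope $g_i$ with $\|g_i\|\le G$, and satisfies $\ell_i\le f(S_i,\cdot)$ on $\mathcal P$. A *state* is a probability vector $\mu$ on finitely many cuts whose sets are totally ordered by inclusion. Several cuts may have the same set. Cuts of weight zero are discarded. We denote the largest set by $U$.

Given a target $\Gamma\in(0,M]$ and an accuracy $\epsilon\in(0,M]$, let
$$\kappa=\frac{\epsilon}{R^2},\quad\eta=\frac{\epsilon}{4kM},\quad\tau=\frac{\epsilon\eta}{4k},\quad\gamma=\min\Big\{\frac12,\frac{\kappa\tau}{4G^2}\Big\},\quad c(m)=m+\eta m^2.$$
For a state $\mu$, define $\bar\ell=\sum_i\mu_i\ell_i$, $\bar c=\sum_i\mu_ic(|S_i|)$, and
$$H=\min_{q\in\mathcal P}\Big\{\bar\ell(q)+\frac\kappa2\|q\|^2\Big\}.$$
The minimizer, denoted by $p$, is the projection of $-\sum_i\mu_ig_i/\kappa$ onto $\mathcal P$. By monotonicity,
$$F(U)\ge\min_{q\in\mathcal P}\bar\ell(q)\ge H-\epsilon/2.\tag{7}$$

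The *price* of the state is $\pi=(\Gamma-H)/K$. We assign scores to cuts and to sets by
$$u_i=\ell_i(p)-\pi c(|S_i|),\qquad\bar u=\sum_i\mu_iu_i,\qquad u(C)=f(C,p)-\pi c(|C|).$$
Note that $u(S_i)\ge u_i$.

To *insert* a set $C$, we query $(C,p)$ and form the tangent cut, whose score is $u(C)$. We give this cut weight $\gamma$ and multiply the other weights by $1-\gamma$.

The *inner candidates* are $U$ and two sets for each gap in the chain. Specifically, if $S\subset S'$ are consecutive distinct sets with $|S'\setminus S|\ge2$, we fix one $e\in S'\setminus S$ and take $S+e$ and $S'-e$.

**Algorithm 1 (chain method for target $\Gamma$).** Start with the single cut $(\emptyset,0)$. In each iteration, recompute $H,p,\pi$ and the scores, and perform the first applicable step.

1. If $\Gamma-H\le\epsilon$, return the set $U$.
2. If there are more than $D+1$ cuts, find $\nu\ne0$ with $\sum_i\nu_i=0$, $\sum_i\nu_ig_i=0$, and $\sum_i\nu_iu_i\ge0$. Move $\mu$ along $\nu$ until a weight vanishes.
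3. If some cut has $u_i<\bar u-\tau$, replace $\mu$ by $\mu+t(\mu-\mathbf e_i)$. Here $\mathbf e_i$ is the $i$th unit vector and $t=\min\{\gamma,\mu_i/(1-\mu_i)\}$.
4. If some inner candidate $C$ has $u(C)>\bar u+\tau$, insert $C$.
5. If $|U|=k$, return the set $U$.
6. If some $e\notin U$ has $u(U+e)>\bar u+\tau$, insert $U+e$.
7. Otherwise, return the parameter $p$.

The vector in Step 2 exists by linear dependence in $\mathbb R^{D+1}$, after changing its sign if necessary. Every step preserves the chain and the bound $|U|\le k$.

We measure progress by the potential
$$\Phi=\ln(\Gamma-H)+\bar c/K.$$

**Lemma 5.** Every state with $H<\Gamma$ that Algorithm 1 reaches satisfies $\Phi\le\ln\Gamma$. The algorithm stops after $O\big(1+M\ln(M/\epsilon)/(\gamma\tau)\big)$ iterations.

*Proof.* Every update has the form $\mu'=\mu+t\nu$, where a new cut is first added with weight zero. We use primes for the new state. Strong convexity gives $\bar\ell(q)+\frac\kappa2\|q\|^2\ge H+\frac\kappa2\|q-p\|^2$ on $\mathcal P$. Adding $t\sum_i\nu_i\ell_i(q)$ and minimizing over $q$, we obtain
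$$\Delta:=(H'-H)-\pi(\bar c'-\bar c)\ge t\sum_i\nu_iu_i-\frac{t^2}{2\kappa}\Big\|\sum_i\nu_ig_i\Big\|^2.$$

In Step 2, this gives $\Delta\ge0$. In Steps 3, 4, and 6, we have $\sum_i\nu_iu_i>\tau$, $\|\sum_i\nu_ig_i\|\le2G$, and $t\le\gamma$. Hence, $\Delta\ge t\tau/2$ in those steps.

If $H'\ge\Gamma$, the next iteration stops. Otherwise, concavity of the logarithm gives
$$\Phi'-\Phi\le-\frac{H'-H}{\Gamma-H}+\frac{\bar c'-\bar c}{K}=-\frac{\Delta}{\Gamma-H}\le0.$$
Initially, $H\ge0$ and $\bar c=0$. This proves $\Phi\le\ln\Gamma$. In particular, $\Gamma-H\le\Gamma\le M$.

Call an execution of Step 3, 4, or 6 *full* if $t=\gamma$. Each full step, except possibly the last, decreases $\Phi$ by at least $\gamma\tau/(2M)$. As long as Step 1 does not apply, $\Phi>\ln\epsilon$. Thus, there are at most $1+2M\ln(M/\epsilon)/(\gamma\tau)$ full steps.

Every other update removes a cut, and only full steps create cuts. The other updates are therefore no more numerous than the full steps. ∎

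The next lemma is the reason that the loss depends on the dimension.

**Lemma 6.** If none of Steps 1–4 applies, then every set of the chain has size at least $|U|-D$.

*Proof.* Suppose that consecutive distinct sets $S\subset S'$ differ by at least two elements. Their inner candidates $C=S+e$ and $C'=S'-e$ have intersection $S$ and union $S'$. Submodularity gives
$$f(C,p)+f(C',p)\ge f(S,p)+f(S',p).$$
Moreover,
$$c(|S|)+c(|S'|)-c(|C|)-c(|C'|)=2\eta(|S'|-|S|-1)\ge2\eta.$$

As Step 3 does not apply, $u(S)$ and $u(S')$ are at least $\bar u-\tau$. As Step 1 does not apply, $\pi>\epsilon/(2k)$, so $\pi\eta>2\tau$. Consequently,
$$u(C)+u(C')\ge2\bar u-2\tau+2\pi\eta>2\bar u+2\tau.$$
Then Step 4 applies, a contradiction.

Thus, consecutive distinct sets differ by one element. Since Step 2 does not apply, there are at most $D+1$ of them. ∎

**Lemma 7.** If Algorithm 1 returns a set $U$, then $F(U)\ge\alpha\Gamma-3\epsilon/2$. If it returns a parameter $p$, then $f(O,p)\le\Gamma+\epsilon$ for every $O$ with $|O|\le k$.

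*Proof.* For Step 1, the claim follows from (7). For Step 5, Lemma 6 gives $\bar c\ge k-D$. By Lemma 5, $\Gamma-H\le\Gamma e^{-(k-D)/K}$. Hence, $H\ge\alpha\Gamma$, and (7) applies again.

Now consider Step 7, and put $\sigma=1+2\eta k$. For $m<k$, we have $c(m+1)-c(m)\le\sigma$. Lemma 6 therefore gives $c(|U|)-\bar c\le D\sigma$. Since $U$ is an inner candidate, $u(U)\le\bar u+\tau$. Using $\bar\ell(p)\le H$, we obtain
$$f(U,p)\le H+\pi D\sigma+\tau.\tag{8}$$

We also have $u(U)\ge\bar u-\tau$, and $u(U+e)\le\bar u+\tau$ for all $e\notin U$. Thus,
$$f(U+e,p)-f(U,p)\le\pi\sigma+2\tau.\tag{9}$$

By monotonicity and submodularity, (8) and (9) imply
$$f(O,p)\le H+\pi K\sigma+(2k+1)\tau=\Gamma+2\eta k(\Gamma-H)+(2k+1)\tau.$$
The second term is at most $2\eta kM=\epsilon/2$. The third is at most $3\epsilon\eta/4\le\epsilon/2$. ∎

Lemmas 5 and 7 give the following guarantee.

**Theorem 2.** Suppose that Assumption 1 holds and $D<k$. For every $\epsilon\in(0,M]$, a deterministic algorithm finds $S$ with $|S|\le k$ and $p\in\mathcal P$ such that
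$$F(S)\ge\big(1-e^{-(k-D)/(k+D)}\big)\max_{|O|\le k}f(O,p)-\epsilon\ge\big(1-e^{-(k-D)/(k+D)}\big)\mathrm{OPT}-\epsilon.$$
Its running time is polynomial in $N$, $k$, $M/\epsilon$, and $GR/\epsilon$.

*Proof.* We run Algorithm 1 with accuracy $\epsilon'=\epsilon/3$ and bisect on $\Gamma$. We maintain targets $\Gamma_-\le\Gamma_+$, a feasible set $S$, and a parameter $p$ such that
$$F(S)\ge\alpha\Gamma_--3\epsilon'/2,\qquad\max_{|O|\le k}f(O,p)\le\Gamma_++\epsilon'.$$
Initially, $\Gamma_-=0$, $\Gamma_+=M$, $S=\emptyset$, and $p$ is arbitrary. By Lemma 7, a run at the midpoint replaces either $(\Gamma_-,S)$ or $(\Gamma_+,p)$.

After $O(\log(M/\epsilon'))$ runs, $\Gamma_+-\Gamma_-\le\epsilon'$. Then
$$F(S)\ge\alpha\max_{|O|\le k}f(O,p)-(2\alpha+3/2)\epsilon',$$
and $2\alpha+3/2<3$. The second inequality of the theorem holds because $f(O,p)\ge F(O)$.

Each iteration uses one projection, $O(N+D)$ oracle calls, and at most one linear system of size $O(D)$. Finally, the iteration bound of Lemma 5 is polynomial because
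$$\frac{M}{\gamma\tau}=O\Big(\frac{k^2M^2}{\epsilon^2}+\frac{k^4M^3G^2R^2}{\epsilon^5}\Big).\qquad∎$$

The benchmark $\max_{|O|\le k}f(O,p)$ also bounds the worst-case expected value of every distribution over feasible sets. Hence, the single set $S$ satisfies the same guarantee against randomized decisions.

## 6. Distributionally robust maximization under Wasserstein ambiguity.

### 6.1. The approximation threshold.

We combine Theorems 1 and 2 through (2).

**Corollary 1.** Fix a rational $\rho\in(0,1]$ and a sequence of sizes with $ns=\rho k$ and $s/\log k\to\infty$. Consider the instances of (1) in which $N$, $M/\mathrm{OPT}$, and $L\theta/\mathrm{OPT}$ are at most $k^2$. Let $\alpha^*(\rho)$ be the supremum of the expected ratios achievable, for all large $k$, with polynomially many queries. Then
$$1-e^{-(1-\rho)/(1+\rho)}\le\alpha^*(\rho)\le1-e^{-(1-\rho)}.$$
In particular, $\alpha^*(\rho)=1-1/e-\Theta(\rho)$ and $\alpha^*(\rho)=\Theta(1-\rho)$.

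*Proof.* For $\rho<1$, apply Theorem 2 with $\epsilon=M/k^3\le\mathrm{OPT}/k$. For $\rho=1$, the left inequality is trivial.

For the right inequality, fix $\delta$. For large $k$, condition (3) holds and $e^{\delta^7s}$ exceeds any given polynomial in $k$. The instances of Theorem 1 belong to the class by Lemma 1. The expected ratio on one of them is at most $1-e^{-(1-\rho)}+16\delta$. Now let $\delta\to0$.

The last assertion follows from $(1-1/e)x\le1-e^{-x}\le x$ on $[0,1]$ and from $e^\rho\ge1+\rho$. These give $(1-1/e)\frac{1-\rho}{1+\rho}\le\alpha^*(\rho)\le\min\{1-\rho,\ 1-1/e-\rho/e\}$. ∎

By concavity of $1-e^{-x}$, the ratio of the chain method is within a factor $1+\rho$ of the best possible.

### 6.2. Additive objectives.

Suppose that $f(S,p)=\sum_{e\in S}f_e(p)$, where each $f_e$ is nonnegative and convex. Here standard rounding of a basic solution (see [9]) matches our lower bound.

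**Proposition 1.** For additive objectives satisfying Assumption 1 with $D<k$, a feasible set of value at least $(1-D/k)\mathrm{OPT}-\epsilon$ can be found in time polynomial in $N$, $k$, and $GR/\epsilon$. If the class in Corollary 1 is restricted to additive objectives, its optimal ratio is exactly $1-\rho$.

*Proof.* We run projected subgradient descent in $p$. In round $t$, let $S_t$ maximize $f(\cdot,p_t)$ among feasible sets, which requires only sorting. Let $\ell_{t,e}$ be the tangent of $f_e$ at $p_t$, and use the affine loss $\sum_{e\in S_t}\ell_{t,e}$.

The slope of this loss has norm at most $kG$. Its value at $p_t$ is at least $\mathrm{OPT}$. By the regret bound of online gradient descent [20], after $O(1+(kGR/\epsilon)^2)$ rounds the average loss is at least $\mathrm{OPT}-\epsilon$ at every point of $\mathcal P$.

Let $y_e$ be the fraction of rounds with $e\in S_t$. Discard the elements with $y_e=0$. For the others, let $\ell_e(q)=a_e+g_e^\top q$ be the average of $\ell_{t,e}$ over those rounds. Then $\ell_e\le f_e$, $\sum_ey_e\le k$, and $\sum_ey_e\ell_e\ge\mathrm{OPT}-\epsilon$ on $\mathcal P$.

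Put $y'=(1-D/k)y$, and find an optimal vertex $x$ of
$$\min\Big\{\sum_ex_e:\ 0\le x\le1,\ \sum_ex_eg_e=\sum_ey'_eg_e,\ \sum_ex_ea_e\ge\sum_ey'_ea_e\Big\}.$$
It has at most $D+1$ fractional coordinates, and $\sum_ex_e\le k-D$. If it has a fractional coordinate, then at most $k-D-1$ coordinates equal one. Its support $S$ thus has size at most $k$. On $\mathcal P$,
$$f(S,\cdot)\ge\sum_ex_e\ell_e\ge(1-D/k)(\mathrm{OPT}-\epsilon).$$

For the lower bound, replace both $h(X)$ and $h_0(X)$ in Section 4 by $|X|/k$. The objective becomes additive, and Lemmas 1 and 4 remain valid. The proof of Lemma 2 gives $\mathrm{OPT}\ge\delta(1-5\delta)$. By (6), the bound of Lemma 3 becomes $\delta(1-\rho+5\delta)$. The proof of Theorem 1 then bounds the ratio by $1-\rho+15\delta$, and we conclude as in Corollary 1. ∎

### 6.3. Rounding the multilinear relaxation.

For $x\in[0,1]^V$, let $S\sim x$ contain each element $e$ independently with probability $x_e$. The relaxation solved in [10] replaces $\tilde f(S,\zeta)$ in (1) by $\mathbb E_{S\sim x}\tilde f(S,\zeta)$.

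**Proposition 2.** Under (3), the reference objective $\tilde f_0$ has a fractional solution with $\sum_ex_e\le k$ and relaxed value at least $\delta(1-1/e-5\delta)$. Every feasible set has value at most $\delta(1-e^{-(1-\rho)}+6\delta)$.

*Proof.* The second statement is Lemma 3. For the first, set $x_e=\delta$ on $V_1$, $x_e=(1-\delta)k/|V_2|$ on $V_2$, and $x_o=0$. Then $\sum_ex_e\le k$.

We have $\mathbb E\,\omega^{|S\cap V_2|}\le e^{-(1-\delta)}$ and $h_0(X)\ge(1-4\delta)(1-\omega^{|X|})$. Hence, $\mathbb E\,h_0(S\cap V_2)\ge1-1/e-4\delta$.

For every $i$, the expected first term of (5) is at least $(\bar w+\lambda_i(z))^+\ge\bar w^+-|\lambda_i(z)|$. Averaging as in Lemma 2 bounds the relaxed value from below by $\delta(1-1/e-4\delta)-\beta\theta$. Finally, $\beta\theta\le\delta^2$. ∎

Thus, when $ns=k$, no rounding procedure preserves a constant fraction of the relaxed value on all instances. This is a worst-case statement over submodular-convex objectives. It does not exclude better rounding for a particular objective, such as the movie recommendation function of [10].
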